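# Geometric Composition in Differential Privacy for General Privacy Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composition theorem of Guerra-Balboa, Miranda-Pascual, Parra-Arnau and Strufe bounds the privacy loss of mechanisms over arbitrary metric spaces by a sum of distances. The optimal composition theorem of differential privacy (DP) sharpens this sum, but it also uses only the distances between the two inputs being compared. We show that the rest of the space forces additional privacy, and we determine how much.

Under unchanged hypotheses, we give a closed-form bound on the trade-off function of any adaptive composition. Independent mechanisms attain it exactly for every granularity notion, every tree metric, and every continuous concave transform of a geodesic metric. On every other space they attain it up to an absolute constant per mechanism. We also give the exact adaptive optimum on all spaces as a recursion. A six-point example shows that this optimum can differ from the independent one and can depend on the order of the mechanisms. Finally, we extend the bound to approximate DP and to Rényi divergences.

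## I. Introduction

Differential privacy owes much of its usefulness to the fact that its guarantees survive composition. The notion of $d$-privacy [8] carries DP to arbitrary domains: a metric $d$ prescribes how far apart the output distributions of any two databases may be.

Guerra-Balboa et al. [11] proved a composition theorem at this level of generality. Suppose that the $i$th mechanism is $d_i$-private and reads $f_i(D)$. Then the privacy loss between $D$ and $D'$ is at most $\sum_i c_i$, where $c_i=d_i(f_i(D),f_i(D'))$, for both independent and adaptive composition. They left advanced-composition versions of this theorem as future work.

A first answer is to apply the optimal composition theorem [10, 12, 14] to the numbers $c_i$. We call the result the *two-point bound*. No bound that uses only these numbers can do better. However, a $d$-private mechanism is constrained on its entire domain. If a test between $D$ and $D'$ has errors $\alpha$ and $\beta$, then every third database $U$ imposes
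$$e^{d(D,U)}\alpha+e^{d(D',U)}\beta\ge 1. \tag{1}$$

Inequality (1) is elementary, and known tools compose it. The difficulty is to decide whether the resulting bound is optimal. This requires one mechanism that is private on the whole space and extremal for all tests at once. We show that such a mechanism exists on the main families of spaces, need not exist in general, and always exists up to an absolute constant.

Our contributions are the following.

- We prove the geometric composition theorem (Theorem IV.1). It has the hypotheses of [11] and implies both their bound and the two-point bound. We characterize when it is strictly stronger than the latter.
- We prove that it is exact on three families of spaces and nearly exact on all spaces, with constants that do not depend on size or dimension. The two-point bound has neither property.
- We compute the adaptive optimum on every space (Theorem V.1). We show that adaptivity and order matter even for pure $d$-privacy with fixed metrics (Theorem V.2).
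- We give the corresponding results for the common-domain setting of [11], for approximate DP, and for Rényi divergences.

Section II contains the preliminaries, and Section III studies a single mechanism. Section IV states the main theorem, Section V compares independent and adaptive composition, and Section VI treats other privacy notions. We conclude in Section VII. The proofs are in the Appendix.

*Related Work.* We use the composition rule for trade-off functions of Dong, Roth and Su [10]; see also [20]. Cadir et al. [6] compose several simultaneous DP constraints on one pair of inputs. Liang and Yi [13] obtain advanced composition for geo-privacy in terms of the distance between the inputs.

Some special cases of our results are known. For one granularity, our single-mechanism curve is the group-privacy curve of [10], and for a geodesic metric it is the Laplace limit of that curve. Attainment in these two cases can be derived from canonical noise distributions [1, 3]. Torkamani et al. [17, 18] characterize binary mechanisms on graphs by propagating bounds along paths, and Proposition III.2 is a closed form of that idea. Binary mechanisms are extremal for one test at a time, which does not suffice for composition. Borgs et al. [4] extend any mechanism from a subspace at the price of doubling the metric. Theorem III.4 starts from their construction but leaves the metric unchanged.

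Recursive optima, adaptivity gaps and order dependence are known for bounded-range mechanisms [7, 9]. Other costs of adaptivity arise when the privacy guarantees themselves are chosen adaptively [16, 19]. To our knowledge, optimal composition over a general metric space has not been determined before.

## II. Preliminaries

### A. Privacy Spaces

A *privacy space* $(\mathbb D,d)$ is a class of databases with an extended pseudometric. A mechanism $\mathcal M$ is *$d$-private* if
$$\Pr\{\mathcal M(U)\in S\}\le e^{d(U,V)}\Pr\{\mathcal M(V)\in S\}$$
for all measurable $S$ and all $U,V$ at finite distance. We identify $\mathcal M(U)$ with its distribution.

A *granularity notion* $\mathcal G$ is a symmetric neighborhood relation. Its *canonical metric* $d^{\mathcal G}$ is the length of a shortest chain of neighbors. Being $\varepsilon$-DP for $\mathcal G$ is the same as being $\varepsilon d^{\mathcal G}$-private [11].

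### B. Trade-off Functions

A test $0\le\phi\le1$ between distributions $P$ and $Q$ has errors $\alpha_\phi=\mathbb E_P\phi$ and $\beta_\phi=1-\mathbb E_Q\phi$. The *trade-off function* is $T(P,Q)(\alpha)=\min\{\beta_\phi:\alpha_\phi\le\alpha\}$. Larger functions mean more privacy. The tensor product is $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$. When $D,D'$ are fixed, we write $T_{\mathcal M}=T(\mathcal M(D),\mathcal M(D'))$.

We use three facts from [10, Proposition 2.2, Theorem 2.10, Section 3.1].

- **(F1)** The trade-off functions are exactly the convex, continuous, nonincreasing $g:[0,1]\to[0,1]$ with $g(\alpha)\le1-\alpha$.
- **(F2)** (Blackwell) $T(P,Q)\le T(P',Q')$ if and only if one randomized map sends $P$ to $P'$ and $Q$ to $Q'$.
- **(F3)** The product $\otimes$ is well defined, commutative, associative and monotone. Fix an ordered pair of inputs. If step $i$ of an adaptive composition $\mathcal M$ has trade-off function at least $g_i$ for every value of the earlier outputs, then $T_{\mathcal M}\ge g_1\otimes\dots\otimes g_k$.

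### C. The Known Composition Theorems

We work in the setting of [11]. For $i\in[k]$, we have a privacy space $(\mathbb D_i,d_i)$ and a deterministic map $f_i:\mathbb D\to\mathbb D_i$. An *adaptive composition* outputs $\mathcal M(D)=(s_1,\dots,s_k)$, where $s_i$ is drawn from $\mathcal M_i^*(s_1,\dots,s_{i-1},f_i(D))$. Each $\mathcal M_i^*(s_1,\dots,s_{i-1},\cdot)$ is required to be $d_i$-private. The composition is *independent* if the steps ignore the earlier outputs.

**Theorem II.1 (Adaptive composition [11]).** *Every adaptive composition is private for the metric $\sum_i d_i(f_i(D),f_i(D'))$.*

Let $F_c(\alpha)=\max\{1-e^c\alpha,\ e^{-c}(1-\alpha)\}$ be the trade-off function of randomized response, with $F_\infty=0$. Theorem II.1 says that $T_{\mathcal M}\ge F_{c_1+\dots+c_k}$. The two-point bound [10, 12, 14] is the first inequality in
$$T_{\mathcal M}\ \ge\ F_{c_1}\otimes\dots\otimes F_{c_k}\ \ge\ F_{c_1+\dots+c_k}. \tag{2}$$

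## III. The Trade-off Function of a Privacy Space

A *marked space* $X=(\mathbb D,d,D,D')$ is a privacy space with two chosen databases. We write
$$c=d(D,D'),\qquad A_U=e^{d(D,U)},\qquad B_U=e^{d(D',U)}.$$
For $\lambda>0$, we denote by $\lambda X$ the same marked space with metric $\lambda d$.

**Definition III.1 (Geometric trade-off function).** For $c<\infty$, let
$$\tau_X(\alpha)=\sup_U\frac{1-A_U\,\alpha}{B_U},$$
where $U$ ranges over the databases at finite distance from $D$. For $c=\infty$, let $\tau_X=0$.

The two choices $U=D$ and $U=D'$ give $F_c$.

**Proposition III.2.** *The function $\tau_X$ is a trade-off function. For each $\alpha$, the value $\tau_X(\alpha)$ is the minimum of $T_{\mathcal M}(\alpha)$ over all $d$-private $\mathcal M$. Moreover, $\tau_X\ge F_c$. For $c<\infty$, equality holds if and only if $A_U+B_U\ge1+e^c$ for all $U$.*

The minimizing mechanism may depend on $\alpha$. We call $X$ *exact* if a single $d$-private mechanism satisfies $T_{\mathcal M}=\tau_X$.

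**Theorem III.3 (Exact spaces).** *In each of the following cases, $X$ is exact for every choice of $D$ and $D'$.*

*(a) $d=\varepsilon d^{\mathcal G}$ for a granularity $\mathcal G$. More generally, $\mathbb D$ is a finite product and $d(U,V)=\sum_j\varepsilon_jd^{\mathcal G_j}(U_j,V_j)$ with all $\varepsilon_j>0$.*

*(b) $(\mathbb D,d)$ is a subset of a metric tree.*

*(c) $d=\varphi\circ\rho$, where $\rho$ is a geodesic metric and $\varphi$ is continuous, concave and nondecreasing, with $\varphi(0)=0$.*

Case (a) allows a different budget for each individual. Case (b) includes subsets of $\mathbb R$, finite ultrametric spaces, and all three-point spaces. Case (c) includes norms on convex sets, their truncations $\min\{\rho,C\}$, and their powers $\rho^p$ with $0<p<1$.

Not all spaces are exact (Theorem V.2), but all of them are close to it. Define
$$\eta(c)=\min\Big\{\frac c4,\ \frac12,\ \sqrt{\frac{11}{c}}\Big\}.$$
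This quantity tends to $0$ both as $c\to0$ and as $c\to\infty$.

**Theorem III.4 (Near-exactness).** *Let $X$ be any marked space.*

*(a) There are a pair $(P,Q)$ with $T(P,Q)=\tau_X$ and a $d$-private $\mathcal M$ such that $\mathcal M(D)\le122\,P$ and $\mathcal M(D')\le122\,Q$ as measures.*

*(b) There is a $d$-private $\mathcal M$ with $T_{\mathcal M}\le\tau_{(1-\eta(c))X}$.*

## IV. The Geometric Composition Theorem

### A. The General Bound

In the setting of Section II-C, fix $D,D'\in\mathbb D$ and put
$$X_i=(\mathbb D_i,d_i,f_i(D),f_i(D')),\qquad \tau=\tau_{X_1}\otimes\dots\otimes\tau_{X_k}.$$

**Theorem IV.1 (Geometric composition).**

*(i) Every adaptive composition satisfies*
$$T_{\mathcal M}\ \ge\ \tau\ \ge\ F_{c_1}\otimes\dots\otimes F_{c_k}.$$
*If all $c_i$ are finite, the last two functions differ exactly when some $X_i$ has a point $U$ with $A_U+B_U<1+e^{c_i}$.*

*(ii) If every $X_i$ is exact, then some independent composition satisfies $T_{\mathcal M}=\tau$. This covers any combination of the spaces in Theorem III.3.*

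*(iii) For arbitrary $X_i$, there is one independent composition that, for every $\alpha$, admits a test with errors at most $122^k\alpha$ and $122^k\tau(\alpha)$.*

*(iv) For arbitrary $X_i$, there is an independent composition with*
$$T_{\mathcal M}\le\bigotimes_{i=1}^k\tau_{(1-\eta(c_i))X_i}.$$

By (2), part (i) contains Theorem II.1. The mechanisms in (ii)–(iv) are $d_i$-private on all of $\mathbb D_i$ and may depend on the pair $D,D'$. The rescaling in (iv) does not depend on $k$.

The analogues of (ii)–(iv) fail for the two-point bound, already for one mechanism on the real line. There, (1) at the midpoint gives $\alpha+\beta\ge e^{-c/2}$, whereas $F_c$ permits $\alpha+\beta=2/(1+e^c)$. As $c\to\infty$, the two-point bound is therefore off by an unbounded factor in the errors, and by a factor tending to $2$ in the distance.

### B. The Common-Domain Setting

In the second setting of [11], each step has the form $\mathcal M^*\circ f$, and this composite is assumed to be $d$-private on $\mathbb D$. Their theorem charges the step $d^f(D,D')$, the least distance between a database with image $f(D)$ and one with image $f(D')$.

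We use the quotient pseudometric [5] on $f(\mathbb D)$ instead:
$$\bar d^f(y,y')=\inf\Big\{\sum_{j=1}^nd(U_j,V_j):\ f(U_1)=y,\ f(V_j)=f(U_{j+1}),\ f(V_n)=y'\Big\}.$$

**Proposition IV.2.** *The mechanism $\mathcal M^*\circ f$ is $d$-private if and only if $\mathcal M^*$ is $\bar d^f$-private on $f(\mathbb D)$. If $d=\varepsilon d^{\mathcal G}$, then $\bar d^f$ is $\varepsilon$ times the canonical metric of a granularity.*

Hence Theorem IV.1 applies to the spaces $(f_i(\mathbb D),\bar d_i^{f_i})$, and it is again exact for all granularities. Here even the pure bound improves, from $\sum_id_i^{f_i}$ to $\sum_i\bar d_i^{f_i}$. For example, take $\{0,\dots,n\}\subset\mathbb R$ with $n\ge3$, and let $f$ identify only $1$ and $n-1$. Between the endpoints, $d^f=n$ and $\bar d^f=2$.

## V. Independent Versus Adaptive Composition

We now determine the adaptive optimum without assuming exactness. For $u,v\ge0$, define the *risk*
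$$R_{\mathcal M}(u,v)=\min_\phi\,(u\alpha_\phi+v\beta_\phi).$$
Then $1-R_{\mathcal M}(e^\varepsilon,1)$ is the least $\delta$ such that
$$\Pr\{\mathcal M(D')\in S\}\le e^\varepsilon\Pr\{\mathcal M(D)\in S\}+\delta\quad\text{for all }S. \tag{3}$$

Let $\mathcal L(d)$ be the cone of functions $g\ge0$ with $g(U)\le e^{d(U,V)}g(V)$ whenever $d(U,V)<\infty$. A $d$-private mechanism with finitely many outputs is a finite family in $\mathcal L(d)$ with sum $1$.

**Theorem V.1 (Adaptive optimum).** *Let $R_{k+1}(u,v)=\min\{u,v\}$ and*
$$R_i(u,v)=\inf\sum_jR_{i+1}\big(u\,g_j(f_i(D)),\ v\,g_j(f_i(D'))\big), \tag{4}$$
*where the infimum is over finite families in $\mathcal L(d_i)$ with sum $1$. Then $R_1(u,v)$ is the infimum of $R_{\mathcal M}(u,v)$ over all adaptive compositions.*

*Suppose that each $\mathbb D_i$ has at most $n$ points, and let $N\ge1$ be an integer. Then $k(N+1)$ linear programs, each with at most $(N+1)n$ variables and $O(Nn^2)$ constraints, determine $R_1$ everywhere within $k(u+v)/N$.*

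The bound of [11] is the same for independent and adaptive composition. By Theorem IV.1(ii), the true optima also coincide on exact spaces. In general they do not.

**Theorem V.2 (Adaptivity and order matter).** *There are a two-point marked space $X_1$ and a six-point marked space $X_2$ in the Manhattan plane with the following properties.*

*(a) Some adaptive composition in the order $X_1,X_2$ has $R_{\mathcal M}(1,1)\le34/75<0.454$.*

*(b) Every independent composition, and every adaptive composition in the order $X_2,X_1$, has $R_{\mathcal M}(1,1)\ge(20-6\sqrt2)/25>0.460$.*

In particular, $X_2$ is not exact. Moreover, no formula that is symmetric in the steps can give the adaptive optimum on all spaces, and this excludes every tensor product. Among the valid bounds that tensor one function per marked space, ours is the strongest by Proposition III.2.

## VI. Extending to Other DP-Based Notions

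### A. Approximate DP

Following [11], a mechanism is *$(d,\delta)$-private* if the inequality defining $d$-privacy holds with $\delta(U,V)\ge0$ added on the right. We may assume that $\delta(U,U)=0$. Define
$$\tau_{X,\delta}(\alpha)=\max\Big\{0,\ \sup_U\frac{1-\delta(U,D)-\delta(U,D')-A_U\alpha}{B_U}\Big\},$$
with $\tau_{X,\delta}=0$ if $c=\infty$.

**Theorem VI.1 (Approximate geometric composition).** *If step $i$ is $(d_i,\delta_i)$-private for every value of the earlier outputs, then $T_{\mathcal M}\ge\bigotimes_i\tau_{X_i,\delta_i}$. An independent composition attains equality whenever each $X_i$ is as in Theorem III.3 and $\delta_i=\kappa_i(e^{d_i}-1)$ for a constant $\kappa_i\ge0$.*

For $\varepsilon>0$, the notion of $(\varepsilon,\delta)$-DP for any granularity has this form, with $\kappa=\delta/(e^\varepsilon-1)$ [11].

### B. Rényi Divergences and Advanced Composition

**Corollary VI.2.** *In Theorem IV.1, let all $c_i$ be finite and put $q_i=-\tau_{X_i}'$. For every $\nu>1$, the Rényi divergence of order $\nu$ satisfies*
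$$\mathrm D_\nu(\mathcal M(D')\,\|\,\mathcal M(D))\le\sum_{i=1}^k\frac1{\nu-1}\ln\int_0^1q_i^\nu .$$
*Equality is attained if all $X_i$ are exact.*

*If all $X_i$ equal $X$ and $\delta\in(0,1)$ is fixed, then Theorem IV.1 gives (3) with $\varepsilon=k\int_0^1q\ln q+o(k)$, where $q=-\tau_X'$. The two-point bound gives $\varepsilon=kc\tanh(c/2)+o(k)$. The first coefficient is strictly smaller whenever $\tau_X\ne F_c$.*

**Example VI.3.** Take three locations with $d(D,D')=2$ and $d(D,U)=d(D',U)=1.1$, so that $U$ lies on no shortest path from $D$ to $D'$. Then $\tau_X(\alpha)=\max\{F_2(\alpha),\,e^{-1.1}-\alpha\}$. For $k$ mechanisms and fixed $\delta$, the bounds compare as follows.

| Bound | Limit of $\varepsilon/k$ |
|---|---|
| Theorem II.1 | $2$ |
| Two-point bound | $2\tanh 1\approx1.523$ |
| Theorem IV.1 | $2(1-e^{-1.1})\approx1.334$ |

The last value is optimal, because three-point spaces are exact. It remains a valid bound on any space that contains these three points.

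## VII. Conclusions

The privacy of a composition depends on the geometry of the privacy spaces, beyond the distances between the two inputs. We have given a closed-form bound that captures this dependence exactly for granularities, trees and concave transforms of geodesic metrics, and approximately on every space. In general, the adaptive optimum is given by a recursion and can depend on the order of the steps.

*Future work.* We have not optimized the constant $122$ or the function $\eta$. We also leave open a geometric characterization of the exact spaces, and the independent optimum on spaces that are not exact.

## Appendix: Proofs and Supporting Results

### Proofs of Section III

If $c=0$, a constant mechanism attains $\tau_X(\alpha)=1-\alpha$. If $c=\infty$, the mechanism that reports whether its input is at finite distance from $D$ attains $\tau_X=0$. We therefore assume that $0<c<\infty$. Databases at infinite distance from $D$ can all be given one fixed output distribution, so we also assume that $d$ is finite.

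Call $(\alpha,\beta)\in[0,\infty)^2$ *feasible* if (1) holds for all $U$. For $\alpha\le1$, this means that $\beta\ge\tau_X(\alpha)$.

The cone $\mathcal L=\mathcal L(d)$ contains the nonnegative constants and the functions $U\mapsto A_U$ and $U\mapsto B_U$. It is closed under sums and minima. Furthermore,
$$g\in\mathcal L\ \text{ and }\ g\le\tfrac12\quad\Longrightarrow\quad1-g\in\mathcal L. \tag{5}$$
Indeed, $g$ is either identically zero or everywhere positive. For $0<s\le t\le\frac12$, we have $s(1-s)\le t(1-t)$, and so $1\le(1-s)/(1-t)\le t/s$.

**Proof of Proposition III.2.** The function $\tau_X$ is a supremum of affine functions that lie below $1-\alpha$ on $[0,1]$. By the triangle inequality, their slopes lie in $[-e^c,-e^{-c}]$. Taking $U\in\{D,D'\}$ gives $\tau_X\ge F_c\ge0$. Thus (F1) applies, and $\tau_X(0)=1$, $\tau_X(1)=0$.

Let $\mathcal M$ be $d$-private, let $\phi$ be a test, and put $g(U)=\mathbb E\,\phi(\mathcal M(U))$. Integrating the privacy inequality over the level sets of $\phi$ and $1-\phi$ gives
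$$g(U)\le A_U\alpha_\phi,\qquad 1-g(U)\le B_U\beta_\phi. \tag{6}$$
The sum of these inequalities is (1). Hence $T_{\mathcal M}\ge\tau_X$.

Conversely, let $(\alpha,\beta)$ be feasible. Let $g(U)$ be the point of the nonempty interval $[1-\beta B_U,\ \alpha A_U]$ that is closest to $\frac12$. Then
$$g(U)=\min\{\alpha A_U,\ 1-\min\{\tfrac12,\beta B_U\}\},\qquad 1-g(U)=\min\{\beta B_U,\ 1-\min\{\tfrac12,\alpha A_U\}\}.$$
By (5), both functions are in $\mathcal L$. So the mechanism that outputs $1$ with probability $g(U)$, and $0$ otherwise, is $d$-private. Its output, read as a test, has errors $g(D)\le\alpha$ and $1-g(D')\le\beta$.

Finally, $F_c$ is piecewise affine, with a single corner at $\alpha=\beta=1/(1+e^c)$. By convexity, $\tau_X=F_c$ if and only if this corner is feasible. That is the stated condition. ∎

We next build a family of distributions from $\tau_X$. The function $q=-\tau_X'$ is a nonincreasing probability density on $[0,1]$ with values in $[e^{-c},e^c]$. Let $P$ be uniform on $[0,1]$, and let $Q$ have density $q$. By the Neyman–Pearson lemma, the tests $\mathbf 1_{[0,\alpha]}$ are optimal, so $T(P,Q)=\tau_X$.

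For $x\in\mathbb R$, define
$$\gamma(x)=-\ln\int_0^1\min\{e^x,e^{-x}q(\omega)\}\,d\omega,\qquad a(x)=\gamma(x)+x,\qquad b(x)=\gamma(x)-x.$$
Then $K_x=\min\{e^{a(x)},e^{b(x)}q\}$ is a positive probability density. Give each database the coordinates
$$x_U=\tfrac12\big(d(D,U)-d(D',U)\big),\qquad y_U=\tfrac12\big(d(D,U)+d(D',U)\big).$$
The triangle inequality gives $|x_U|\le c/2\le y_U$ and $|x_U-x_V|\le d(U,V)$. The mechanism $U\mapsto K_{x_U}$ is the extension of $(P,Q)$ from [4], which is guaranteed only to be $2d$-private.

**Lemma A.1.**

1. *The function $\gamma$ is $1$-Lipschitz. Hence $a$ is nondecreasing and $b$ is nonincreasing.*
2. *We have $K_x\le e^{\Delta(x,x')}K_{x'}$, where*
$$\Delta(x,x')=\max\{|a(x)-a(x')|,|b(x)-b(x')|\}=|x-x'|+|\gamma(x)-\gamma(x')|\le2|x-x'|.$$
3. *Call $\psi(x)=h-\ln\cosh(x-z)$ an admissible cap, with center $z$ and height $h$, if $\psi(x_U)\le y_U$ for all $U$. Then $\gamma$ is the supremum of the admissible caps. In particular, $\gamma\ge c/2$ and $\gamma(x_U)\le y_U$.*
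4. *$K_{-c/2}=1$ and $K_{c/2}=q$.*

*Proof.* Parts 1 and 2 follow directly from the definitions. Part 4 follows from $e^{-c}\le q\le e^c$.

For part 3, $e^{-\gamma(x)}$ is the minimum of $e^x\alpha_\phi+e^{-x}\beta_\phi$ over the tests between $P$ and $Q$. It is therefore the infimum of $e^x\alpha+e^{-x}\beta$ over the feasible pairs with $\alpha,\beta>0$. Write such a pair as $(\frac12e^{-h-z},\frac12e^{-h+z})$. Then $e^x\alpha+e^{-x}\beta=e^{-\psi(x)}$, and (1) becomes $\psi(x_U)\le y_U$. Every cap of height $c/2$ is admissible, which gives $\gamma\ge c/2$. ∎

**Proof of Theorem III.3.** By Lemma A.1, the mechanism $U\mapsto K_{\xi(U)}$ is $d$-private and attains $\tau_X$ whenever $\xi:\mathbb D\to\mathbb R$ satisfies
$$\xi(D)=-c/2,\qquad\xi(D')=c/2,\qquad\Delta(\xi(U),\xi(V))\le d(U,V). \tag{7}$$
We construct such a map in each case.

*(a)* Put
$$\xi(U)=-\frac c2+\sum_j\varepsilon_j\min\{d^{\mathcal G_j}(D_j,U_j),\ d^{\mathcal G_j}(D_j,D'_j)\}.$$
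This map is $1$-Lipschitz and has the required values at $D$ and $D'$. Given $U$, choose $W_j$ on a shortest chain from $D_j$ to $D_j'$, at a distance from $D_j$ equal to the $j$th minimum. Then $x_W=\xi(U)$ and $y_W=c/2$. Lemma A.1(3) gives $\gamma(\xi(U))=c/2$ for all $U$, and (7) follows.

*(b)* Put $\xi(U)=x_U$. In the ambient tree, $U$ is at distance $y_U-c/2$ from the path between $D$ and $D'$. It projects to the point of that path at distance $x_U+c/2$ from $D$. If $x_U=x_V$, then $\Delta=0$. Otherwise,
$$d(U,V)=|x_U-x_V|+(y_U-c/2)+(y_V-c/2)\ge\Delta(x_U,x_V),$$
because $c/2\le\gamma(x_U)\le y_U$, and likewise for $V$.

*(c)* We first show that $\gamma$ is even and is nondecreasing on $[-c/2,0]$.

Let $(W_r)_{0\le r\le L}$ be a $\rho$-geodesic from $D$ to $D'$, with coordinates $x(r)$ and $y(r)$. For any $U$, the point $W_r$ with $r=\min\{\rho(D,U),L\}$ is at least as close as $U$ to both $D$ and $D'$. So feasibility, and hence admissibility, need only be checked on the geodesic. The reflection $r\mapsto L-r$ then shows that $\gamma$ is even.

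The function $x(r)=\frac12(\varphi(r)-\varphi(L-r))$ is continuous and nondecreasing. The function $y(r)=\frac12(\varphi(r)+\varphi(L-r))$ is concave and symmetric about $L/2$. Consequently,
$$|x(r)|\le|t|\le c/2\quad\Longrightarrow\quad t=x(r')\ \text{ for some } r' \text{ with } y(r')\le y(r). \tag{8}$$

Fix $-c/2\le x<x'\le0$ and an admissible cap $\psi$ with center $z$ and height $h$. We claim that $\gamma(x')\ge\psi(x)$. This is clear if $\psi(x)\le c/2$. It is also clear if $z\ge x'$, since then $\psi(x')\ge\psi(x)$.

In the remaining case, the interval $\{\psi>c/2\}$ contains $x$ and avoids $\pm c/2$, so it lies inside $(-c/2,c/2)$. By (8), each set $\{\psi>y(r)\}$ then lies inside $(-|x(r)|,|x(r)|)$. This set is empty or is an interval centered at $z$. Since $|x'|<|z|$, it stays inside when we move its center to $x'$. So the cap with center $x'$ and height $h$ is admissible, and $\gamma(x')\ge h\ge\psi(x)$. Taking the supremum over $\psi$ gives $\gamma(x')\ge\gamma(x)$.

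Now put $\gamma_0=\gamma(0)$. The function $a$ is an increasing bijection from $[-c/2,0]$ to $[0,\gamma_0]$, and $b(x)=a(-x)$. Define
$$\xi(U)=\begin{cases}a^{-1}(d(D,U))&\text{if }d(D,U)<\gamma_0,\\ -a^{-1}(d(D',U))&\text{if }d(D',U)<\gamma_0,\\ 0&\text{otherwise.}\end{cases}$$
Lemma A.1(3) gives $a(x_U)\le d(D,U)$ and $b(x_U)\le d(D',U)$. One of $a(x_U)$ and $b(x_U)$ is at least $\gamma_0$, so the first two cases are exclusive. The values at $D$ and $D'$ are as required.

If $\xi(U),\xi(V)\le0$, the monotonicity of $\gamma$ gives
$$\Delta(\xi(U),\xi(V))=|a(\xi(U))-a(\xi(V))|=|\min\{d(D,U),\gamma_0\}-\min\{d(D,V),\gamma_0\}|\le d(U,V).$$
The case $\xi(U),\xi(V)\ge0$ is symmetric.

Finally, let $\xi(U)<0<\xi(V)$. From $a(x_U)\le d(D,U)=a(\xi(U))$, we get $x_U\le\xi(U)$. Hence $b(\xi(U))\le b(x_U)\le d(D',U)$. Since $b(\xi(V))=d(D',V)$,
$$0\le b(\xi(U))-b(\xi(V))\le d(D',U)-d(D',V)\le d(U,V).$$
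Symmetrically, $0\le a(\xi(V))-a(\xi(U))\le d(U,V)$. This proves (7). ∎

**Proof of Theorem III.4(a).** Let $C=122$. We take the minimum of an envelope in $\mathcal L$ and a multiple of a slowly varying density. The main task is to show that the normalizing multiple also varies slowly.

*Step 1: construction.* Let $\zeta$ be a real random variable with density $\frac13e^{-2|\zeta|/3}$. Define two functions on $[0,1]$ by
$$G_U=C\min\{A_U,B_Uq\},\qquad\pi_U=\mathbb E\,K_{x_U+\zeta}.$$
For each $\omega$, the map $U\mapsto G_U(\omega)$ is in $\mathcal L$. Also,
$$G_U=Ce^{y_U-\gamma(x_U)}K_{x_U}\ge CK_{x_U}.$$
The function $\pi_U$ is a positive probability density. Shifting the density of $\zeta$ shows that
$$\pi_U\le e^{2d(U,V)/3}\pi_V. \tag{9}$$

The integral $\int\min\{G_U,\theta\pi_U\}$ is continuous in $\theta$. It is at most $1$ at $\theta=1$, and it tends to $\int G_U\ge C$ as $\theta\to\infty$. Let $\theta_U$ be the least $\theta\ge1$ at which it equals $1$, and give $\mathcal M(U)$ the density
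$$\min\{G_U,\theta_U\pi_U\}.$$
Since $G_D\le C$ and $G_{D'}\le Cq$, the two required dominations hold. By (9) and the closure of $\mathcal L$ under minima, $\mathcal M$ is $d$-private once we prove that
$$\theta_V\ge e^{-d(U,V)/3}\theta_U. \tag{10}$$

*Step 2: the envelope is rarely active.* Fix $U$, and put
$$E=\{G_U<\theta_U\pi_U\},\qquad w=\int_EG_U,\qquad m=\int_E\pi_U.$$
The normalization says that $w+\theta_U(1-m)=1$. Since $\theta_U\ge1$, we get $w\le m$, and hence $\int_EK_{x_U}\le m/C$.

By Lemma A.1(2), $K_{x_U+\zeta}\le e^{2|\zeta|}K_{x_U}$. Moreover, $\Pr\{e^{2|\zeta|}>s\}\le s^{-1/3}$ for all $s>0$. Therefore,
$$m\le\mathbb E\min\Big\{1,\frac mCe^{2|\zeta|}\Big\}\le\int_0^1\Big(\frac m{Ct}\Big)^{1/3}dt=\frac32\Big(\frac mC\Big)^{1/3}.$$
Thus $m^2\le27/(8C)<1/36$, so $m<1/6$.

*Step 3: proof of (10).* Let $r=d(U,V)$. Bound the density of $\mathcal M(V)$ by $G_V$ on $E$ and by $\theta_V\pi_V$ elsewhere. This gives
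$$1\le e^rw+\theta_V(1-e^{-2r/3}m).$$
Hence $\theta_V\ge\max\{1,\vartheta(r)\}$, where
$$\vartheta(t)=\frac{1-e^tw}{1-e^{-2t/3}m},\qquad\vartheta(0)=\theta_U.$$
At any $t\ge0$ with $\vartheta(t)\ge1$, we have $e^tw\le e^{-2t/3}m\le1/6$. At such a point,
$$(\ln\vartheta)'(t)=-\frac{e^tw}{1-e^tw}-\frac23\cdot\frac{e^{-2t/3}m}{1-e^{-2t/3}m}\ge-\frac15-\frac2{15}=-\frac13.$$
Let $t_0\in[0,\infty]$ be the first point where $\vartheta=1$. If $r\le t_0$, integration gives $\vartheta(r)\ge e^{-r/3}\theta_U$. If $r>t_0$, it gives $1=\vartheta(t_0)\ge e^{-r/3}\theta_U$. In both cases (10) holds. ∎

**Proof of Theorem III.4(b).** Write $\eta=\eta(c)$ and $\lambda=1-\eta$.

*Case $\eta=\min\{c/4,1/2\}$.* The pair $\alpha=\beta=\frac12e^{-c/2}$ is feasible, since it corresponds to a cap of height $c/2$. The binary mechanism in the proof of Proposition III.2 then has $T_{\mathcal M}\le F_{\ell(c)}$, where $\ell(c)=\ln(2e^{c/2}-1)$.

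Clearly $\ell(c)\ge c/2$. Also, $\ell(0)=0$, $\ell'(0)=1$ and $\ell''\ge-\frac12$ on $[0,\infty)$, so $\ell(c)\ge c-c^2/4$. Thus $\ell(c)\ge\lambda c$, and $T_{\mathcal M}\le F_{\lambda c}\le\tau_{\lambda X}$.

*Case $\eta=\sqrt{11/c}\le1/2$.* We use the mechanism of part (a). Put $s=\frac12e^{-\lambda c}$. The pairs $(s,\frac12)$ and $(\frac12,s)$ are feasible for $\lambda X$, since they correspond to caps of height $\lambda c/2$. They also lie on the graph of $F_{\lambda c}$. By convexity, $\tau_{\lambda X}$ therefore agrees with $F_{\lambda c}$ on $[0,s]$ and on $[\frac12,1]$, and is affine on both intervals. As $T_{\mathcal M}$ is convex, it suffices to prove the inequality for $\alpha\in[s,\frac12]$.

For such $\alpha$, put $\beta=\tau_{\lambda X}(\alpha)\ge s$. We claim that $A_U\alpha+B_U\beta\ge C$ for all $U$. If both $d(D,U)$ and $d(D',U)$ are at least $(\ln C)/\eta$, then
$$A_U\alpha+B_U\beta\ge C(A_U^\lambda\alpha+B_U^\lambda\beta)\ge C.$$
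If $d(D,U)<(\ln C)/\eta$, the triangle inequality gives
$$B_U\beta\ge\tfrac12e^{\eta c-(\ln C)/\eta}=\tfrac12e^{(11-\ln C)/\eta}\ge\tfrac12e^6>C.$$
The case $d(D',U)<(\ln C)/\eta$ is symmetric.

Hence $\tau_X(\alpha/C)\le\beta/C$. By part (a), the optimal test between $P$ and $Q$ at level $\alpha/C$ has errors at most $\alpha$ and $\beta$ for $\mathcal M$. ∎

### Proofs of Section IV

**Lemma A.2.** *For $c<\infty$, we have $\int_0^1q\ln q\le c\tanh(c/2)$, with equality if and only if $\tau_X=F_c$.*

*Proof.* The case $c=0$ is trivial. Otherwise, bound the strictly convex function $t\ln t$ by its chord over $[e^{-c},e^c]$, and use $\int q=1$. The chord has value $c\tanh(c/2)$ at $t=1$. Equality holds exactly when $q\in\{e^{-c},e^c\}$ almost everywhere. Since $q$ is nonincreasing with integral $1$, this means that $\tau_X=F_c$. ∎

**Proof of Theorem IV.1.** *(i)* By Proposition III.2, step $i$ has trade-off function at least $\tau_{X_i}\ge F_{c_i}$ for every value of the earlier outputs. Both inequalities now follow from (F3).

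If no $X_i$ has a point as in the statement, then $\tau_{X_i}=F_{c_i}$ for all $i$. Otherwise, $\tau_{X_i}\ne F_{c_i}$ for some $i$. The Kullback–Leibler divergence is additive over products and, by (F2), is determined by the trade-off function. Lemma A.2 shows that it is strictly smaller for $\tau$ than for $\bigotimes_iF_{c_i}$. So the two functions differ.

*(ii)* Run mechanisms that attain the functions $\tau_{X_i}$ independently. By the definition of $\otimes$, their composition has trade-off function $\tau$.

*(iii)* Run the mechanisms of Theorem III.4(a) independently, and let $(P_i,Q_i)$ be the corresponding pairs. Then
$$\mathcal M(D)\le122^k\prod_iP_i,\qquad\mathcal M(D')\le122^k\prod_iQ_i.$$
Use the optimal test at level $\alpha$ between the two product measures.

*(iv)* Run the mechanisms of Theorem III.4(b) independently, and use the monotonicity of $\otimes$. ∎

**Proof of Proposition IV.2.** We have $\bar d^f(f(U),f(V))\le d(U,V)$, so $\bar d^f$-privacy of $\mathcal M^*$ implies $d$-privacy of $\mathcal M^*\circ f$. For the converse, multiply the privacy inequalities along a chain in the definition of $\bar d^f$, and take the infimum over chains.

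Now let $d=\varepsilon d^{\mathcal G}$. Declare two values of $f$ to be $\mathcal G'$-neighbors if they have $\mathcal G$-neighboring preimages. Each $\mathcal G$-chain maps to a $\mathcal G'$-chain that is no longer, so $\varepsilon d^{\mathcal G'}\le\bar d^f$. Each $\mathcal G'$-step gives a pair $(U_j,V_j)$ of cost at most $\varepsilon$, which proves the reverse inequality. ∎

### Proofs of Section V

**Proof of Theorem V.1.** Let $\mathcal A_i\subseteq[0,1]^2$ be the set of error pairs of tests applied to adaptive compositions of steps $i,\dots,k$. We show by backward induction that
$$R_i(u,v)=\inf_{(\alpha,\beta)\in\mathcal A_i}(u\alpha+v\beta).$$
This holds for $i=k+1$, where $\mathcal A_{k+1}=\{(t,1-t):0\le t\le1\}$.

For "$\ge$", run a finite family $(g_j)$ at step $i$. After output $j$, use a nearly optimal continuation for the weights in the $j$th term of (4).

For "$\le$", take any composition and test, with errors $(\alpha,\beta)$. Given the output $s$ of step $i$, the conditional errors $(\alpha(s),\beta(s))$ lie in $\mathcal A_{i+1}$ and are measurable in $s$. Fix $\sigma>0$. Partition the outputs into finitely many nonempty measurable sets $S_j$ on which both errors vary by at most $\sigma$. Choose $s_j\in S_j$, and let $g_j(U)=\Pr\{\mathcal M_i^*(U)\in S_j\}$. Then
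$$u\alpha+v\beta+\sigma(u+v)\ge\sum_j\big(u\,g_j(f_i(D))\,\alpha(s_j)+v\,g_j(f_i(D'))\,\beta(s_j)\big)\ge R_i(u,v).$$
Letting $\sigma\to0$ completes the induction.

The computation is a form of point-based value iteration [15]. We build sets $\mathcal B_i\subseteq\mathcal A_i$ of at most $N+1$ pairs, starting from $\mathcal B_{k+1}=\{(1,0),(0,1)\}$. Put $\hat R_i(u,v)=\min_{\mathcal B_i}(u\alpha+v\beta)$, so that $\hat R_i\ge R_i$.

Write $\mathcal B_{i+1}=\{(\alpha_j,\beta_j)\}_j$. For each $u\in\{0,1/N,\dots,1\}$, minimize
$$u\sum_j\alpha_j\,g_j(f_i(D))+(1-u)\sum_j\beta_j\,g_j(f_i(D'))$$
over $g_j\in\mathcal L(d_i)$ with $\sum_jg_j=1$. This is a linear program of the stated size. Put the pair formed by the two sums at an optimum into $\mathcal B_i$.

Outputs with the same best continuation can be merged. Hence the value of the program equals the right side of (4) with $\hat R_{i+1}$ in place of $R_{i+1}$. So if $\hat R_{i+1}\le R_{i+1}+\sigma(u+v)$ everywhere, then $\hat R_i\le R_i+\sigma$ at the grid points. Both $R_i$ and $\hat R_i$ are homogeneous, and both are $1$-Lipschitz in $u$ along $u+v=1$. Therefore $\hat R_i\le R_i+(\sigma+1/N)(u+v)$ everywhere. After $k$ steps, the error is at most $k(u+v)/N$. ∎

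**Proof of Theorem V.2.** Let $X_1$ consist of its two marked points, at distance $\ln(16/9)$. Randomized response on $X_1$ names the true input with probability $16/25$.

Put $t=\frac12\ln2$ and $h=\frac12\ln\frac98$. Let $X_2\subset(\mathbb R^2,\ell_1)$ consist of
$$D=(-2t,0),\quad O=(0,0),\quad D'=(2t,0),\quad U_\pm=(\pm t,h),\quad W=(0,h).$$
The pairs $(A_U,B_U)$ at $D,U_-,O,U_+,D',W$ are, in this order,
$$(1,4),\quad(\tfrac32,3),\quad(2,2),\quad(3,\tfrac32),\quad(4,1),\quad(\tfrac3{\sqrt2},\tfrac3{\sqrt2}).$$

*(a)* The list shows that $(\frac16,\frac13)$ and $(\frac13,\frac16)$ are feasible for $X_2$. Run randomized response on $X_1$. If it names the first input, run the binary mechanism of Proposition III.2 for $(\frac16,\frac13)$. Otherwise, run the one for $(\frac13,\frac16)$. The second output, read as a test, has total error at most
$$2\Big(\frac{16}{25}\cdot\frac16+\frac9{25}\cdot\frac13\Big)=\frac{34}{75}.$$

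*(b)* In both settings, the mechanism $\mathcal N$ on $X_2$ is fixed in advance. By (F3), $T_{\mathcal M}\ge T_{\mathcal N}\otimes F_{\ln(16/9)}$. We may thus assume that the other mechanism is an independent randomized response.

The likelihood-ratio test minimizes the total error. It splits the outputs of $\mathcal N$ into three sets. On $S_+$ it answers $D'$, on $S_-$ it answers $D$, and on $S_0$ it follows the randomized response. Let $g_+,g_-,g_0$ be the probabilities of these sets as functions of the input, and put
$$\bar\alpha=g_+(D)+g_-(D'),\qquad\bar\beta=2-g_+(D')-g_-(D).$$
Since $g_0(D)+g_0(D')=\bar\beta-\bar\alpha$, the total error is
$$\bar\alpha+\tfrac9{25}(\bar\beta-\bar\alpha)=\frac{16\bar\alpha+9\bar\beta}{25}.$$

Privacy gives $1-g_+(U_+)\le\frac32(1-g_+(D'))$ and $1-g_-(U_-)\le\frac32(1-g_-(D))$. It also gives $g_+(O)\le2g_+(D)$ and $g_-(O)\le2g_-(D')$. Hence
$$g_+(U_+)+g_-(U_-)\ge2-\tfrac32\bar\beta,\qquad g_0(O)\ge1-2\bar\alpha.$$
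Finally, $d(W,U_\pm)=t$ and $d(W,O)=h$, so
$$1=g_+(W)+g_-(W)+g_0(W)\ge\frac1{\sqrt2}\Big(2-\frac32\bar\beta\Big)+\frac{2\sqrt2}3(1-2\bar\alpha).$$
Multiplying by $6\sqrt2$ gives $16\bar\alpha+9\bar\beta\ge20-6\sqrt2$. ∎

### Proofs of Section VI

**Proof of Theorem VI.1.** By (F1), $\tau_{X,\delta}$ is a trade-off function. For a $(d,\delta)$-private mechanism, the two inequalities in (6) hold with $\delta(U,D)$ and $\delta(U,D')$ added on the right. Summing them gives $T_{\mathcal M}\ge\tau_{X,\delta}$. The composition bound follows from (F3).

For equality, it suffices to attain $\tau_{X,\delta}$ on one space. The cases $c\in\{0,\infty\}$ and the infinite distances are handled as before. For $\delta=\kappa(e^d-1)$, substitution gives
$$\tau_{X,\delta}(\alpha)=\max\Big\{0,\ (1+2\kappa)\,\tau_X\Big(\frac{\alpha+\kappa}{1+2\kappa}\Big)-\kappa\Big\}. \tag{11}$$

We trim both tails of the pure mechanism, as in the construction of the Tulap distribution [2]. Take $\xi$ as in (7), and let $\mu_U$ be the measure with density $(1+2\kappa)K_{\xi(U)}$. Let $I_U=[l_U,r_U]$ be the interval that leaves $\mu_U$-mass $\kappa$ on each side. Define $\mathcal M(U)$ as the restriction of $\mu_U$ to $I_U$, which is a probability measure.

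For $x<x'$, the ratio $K_{x'}/K_x$ is proportional to $\min\{e^{2x'},q\}/\min\{e^{2x},q\}$. This is nondecreasing in $q$, and hence monotone on $[0,1]$. So any two measures $\mu_U$ and $\mu_V$ are stochastically ordered, and $I_U\setminus I_V$ lies on only one side of $I_V$. If it is nonempty and lies on the left, then
$$\mu_U(I_U\setminus I_V)\le\mu_U([0,l_V])-\kappa\le\kappa(e^{d(U,V)}-1).$$
The same bound holds on the right. On $I_V$, we have $\mathcal M(U)\le\mu_U\le e^{d(U,V)}\mathcal M(V)$. Thus $\mathcal M$ is $(d,\delta)$-private.

The test $\mathbf 1_{[0,\omega]}$ with $\omega=(\alpha+\kappa)/(1+2\kappa)$ has first error $\alpha$. Its second error is at most the right side of (11). Hence $T_{\mathcal M}=\tau_{X,\delta}$. ∎

**Proof of Corollary VI.2.** Let $P_i$ be uniform on $[0,1]$, and let $Q_i$ have density $q_i$. By Theorem IV.1(i) and (F2), the pair $(\mathcal M(D),\mathcal M(D'))$ is a post-processing of $(\prod_iP_i,\prod_iQ_i)$. The Rényi bound follows from data processing and additivity. For exact spaces, Theorem IV.1(ii) and (F2) give equality.

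If all $X_i$ equal $X$, the least $\delta$ in (3) for the product pair is
$$\mathbb E\big[\max\{0,\,1-e^{\varepsilon-L_k}\}\big],\qquad L_k=\sum_{i=1}^k\ln q(\omega_i),$$
where the $\omega_i$ are independent with density $q$. Put $\varepsilon=ks$. By the law of large numbers, this expectation tends to $0$ if $s>\int q\ln q$, and to $1$ if $s<\int q\ln q$. The same computation applies to $F_c$, and Lemma A.2 compares the two coefficients. ∎
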